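# Fractal Gadgets against Weight Errors: Turing Completeness on an Open Set of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterated ReLU networks whose weights are known only approximately. The digit gadgets behind existing hardness results for narrow networks need exact weights: an error of size $\delta$ leaves them $O(\log(1/\delta))$ usable digits. It has long been expected that undecidability disappears along with exactness.

Our main result is that *there is a non-empty open set of fully connected recurrent ReLU networks, all of which are Turing complete*. Every weight, including those meant to be zero, may be moved independently within a fixed tolerance. The simulation has polynomial overhead and withstands bounded additive noise. Reachability is therefore undecidable for each rational network in the set. Verification also stays undecidable under the promise that all networks in a given ball have the same answer.

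The proof rests on a *fractal correction gadget*: a finite program that simulates itself while squaring the size of its own weight errors. One orbit runs infinitely many nested copies of this simulation, and so gains precision as fast as the computation needs it.

**Keywords:** Neural network verification, Models of computation, Recurrent networks, Robustness, Undecidability

## 1 Introduction

Bounding the width of a ReLU network does not make it easy to verify. Bournez, Cohen, Cohen and Wurm [4] proved NP-completeness at width 4 on $[0,1]$. Bournez, Cohen and Wurm [5] iterated one block of width 4 and obtained Turing completeness and undecidability. Like the classical simulations [11, 14], both constructions keep discrete data in the digits of a real number. Trained, rounded or manufactured weights do not take prescribed values, so one wants to know whether such results concern more than an exceptional set of networks.

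**Exact weights.** These gadgets write a digit by dividing by 4 and read it by multiplying by 4. The deep digits are lost if the two factors are not exact inverses, or if one register leaks into another through a weight that should be zero. The precision required of the weights thus grows with the memory used; see the discussion in [5]. This gives no positive tolerance for an unbounded computation.

**Why weight errors.** Several results suggest that no tolerance is possible. Noise reduces bounded analog systems to finite automata [12]. On compact state spaces, reachability is decidable when it is insensitive to small perturbations of each step [1, 2, 6]. Moore [13] conjectured that no finite-dimensional system capable of universal computation is stable or generic.

In the other direction, bounded *additive* errors can be defeated by working with large integers [8]. This does not help against weight errors, whose effect is proportional to the state. Exact verification of feedforward networks stays hard under random parameter noise [15], but such networks perform only a bounded computation. To our knowledge, no open set of Turing-complete ReLU networks was known.

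**Main contribution.** We construct one. The networks have a single layer, applied repeatedly, so they unroll into weight-tied networks of constant width. One neuron is called the *alarm*. Turing machines start on the empty tape.

**Theorem 1.1.** *There are an integer $n$, a non-empty open ball $\mathcal W\subset\mathbb R^{n\times n}$, a polynomial $p$ and a polynomial-time algorithm with the following property. From a Turing machine $\mathcal M$ and a rational $W^\circ\in\mathcal W$, the algorithm computes $x^\circ\in\mathbb Q^n$. Consider any orbit*
$$x_{t+1}=\operatorname{ReLU}(Wx_t+b_t)$$
*with $W\in\mathcal W$, $\|W-W^\circ\|\le 2^{-p(|\mathcal M|)}$, $\|x_0-x^\circ\|\le1$ and $\|b_t\|\le1$ for all $t$.*

1. *If $\mathcal M$ does not halt, the alarm equals $0$ at every time $t\ge1$.*
2. *If $\mathcal M$ halts in $T$ steps, the alarm is at least $2$ at some time $t\le p(|\mathcal M|+T)$.*

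The ball does not depend on $\mathcal M$. To program any real matrix $W\in\mathcal W$, it suffices to know polynomially many digits of its entries. This number is independent of the time and space that $\mathcal M$ will use.

**Consequences and scope.** Section 5.4 derives undecidability for fixed networks, undecidability of robust verification, and an open set of safe networks with no semialgebraic safety certificate. The theorem also shows that Moore's expectation fails when stability refers to the parameters of a network.

The weight errors must be constant in time. The width $n$ is a very large constant, which we do not optimise. The state grows in order to outweigh the biases; without biases, it can be kept in a compact set.

**Technical highlights.** A static error can cancel itself. For instance, applying $x\mapsto -x+\varepsilon$ twice gives the identity for every $\varepsilon$. This idea comes from dynamical decoupling [16]. Its iteration to arbitrary precision appears in quantum control [9, 10] and in inverse-free compilation [3]. The use of an infinite hierarchy of self-simulations comes from Gács [7].

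In quantum control, the correcting sequence is issued by an external, error-free controller. Here the controller is part of the faulty network, and each of its states introduces a new error. We first average these errors until they depend only polynomially on a program counter. We then remove the polynomial one degree at a time. Finally, a fixed interpreter runs the corrected version of itself.

**Organisation.** Section 2 introduces programs and their errors, and Section 3 collects the algebraic tools. Section 4 cancels the errors of an arbitrary program to first order. Section 5 builds the fractal gadget and transfers it to networks.

## 2 Definition

### 2.1 Neural network model

A network is a map $x\mapsto\operatorname{ReLU}(Wx+b)$ on $\mathbb R^n$. We use the maximum norm on vectors and the induced norm on matrices. The norm of a finite family of matrices is the largest of their norms. The *ray distance* between non-zero vectors is
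$$d(x,y)=\bigl\|\,x/\|x\|-y/\|y\|\,\bigr\|.$$

### 2.2 Programming with a positive vector

Our programs have $m$ real registers. Here $m\ge16$ is a power of two, fixed in Section 5.1. A vector or matrix is *positive* if all its entries are. The *spread* of a positive vector is the ratio of its largest entry to its smallest.

Let $\mathsf e_{ij}$ be the matrix units. The set $\Sigma_+$ consists of

- the additions $a_{ij}=I+\mathsf e_{ij}$, for $i\ne j$;
- the doublings $d_i=I+\mathsf e_{ii}$ and their inverses;
- the transpositions and the identity.

The *gates* are the elements of $\Sigma_+$ and the subtractions $a_{ij}^{-1}$. Each gate involves at most two registers. They generate $\mathrm{GL}_m(R)$, where $R=\mathbb Z[\frac12]$, because $R$ is Euclidean with units $\pm2^k$. Let $\mathcal S$ be the monoid generated by $\Sigma_+$. It contains $I+t\,\mathsf e_{ij}$ for all $i\ne j$ and dyadic $t\ge0$.

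A *letter* $\alpha$ is a gate, one of two *guards* $+$ and $-$, or a *join*. Joins are extra names for the identity gate. We write $G_\alpha$ for the matrix of $\alpha$, with $G_\pm=I$. Words are written in time order, so $\pi=\alpha_1\cdots\alpha_l$ has product $G_\pi=G_{\alpha_l}\cdots G_{\alpha_1}$. For a word $\pi$ of gates, $\bar\pi$ is the reversed word of inverse gates.

**Definition 2.1 (Program).** A *program* is a finite directed graph with a letter on each edge and a set of marked vertices. A vertex either has one outgoing edge, carrying a gate or join, or is a *test*. The edges leaving a test carry distinct guards.

**Definition 2.2 (Legal steps).** Let $\mu>0$. A letter $\alpha$ is *$\mu$-legal at $x$* if $x$ and $G_\alpha x$ are positive, with the additional requirement
$$1+\mu\le x_1/x_2\le2\quad\text{if }\alpha=+,\qquad 1+\mu\le x_2/x_1\le2\quad\text{if }\alpha=-.$$
A path is *$(C,\mu)$-legal from $x$* if each letter is $\mu$-legal at the vector it receives, and all vectors along the path, including both ends, have spread at most $C$.

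### 2.3 Errors and simulations

Positive scalar factors do not affect legality. Up to such a factor, a small perturbation of the matrix $G_e$ of an edge $e$ is uniquely
$$\widetilde G_e=G_e(I+E_e),\qquad \operatorname{tr}E_e=0.$$
We call $E=(E_e)$ an *error family*. Different edges have unrelated errors, even when they carry the same letter.

Write $X^P=P^{-1}XP$. The first-order error of a path is defined by
$$\operatorname{err}(e)=E_e,\qquad \operatorname{err}(\pi\pi')=\operatorname{err}(\pi)+\operatorname{err}(\pi')^{G_\pi}.\tag{1}$$
For a fixed path, $\widetilde G_\pi=G_\pi(I+\operatorname{err}(\pi))+O(\|E\|^2)$.

An error family is *trivial* if there are traceless matrices $A_q$, indexed by the vertices, such that
$$E_e=A_q-A_{q'}^{G_e}\qquad\text{for every edge }e\colon q\to q'.\tag{2}$$
To first order, such a family is only a change of coordinates at each vertex.

**Definition 2.3 (Simulation).** A *simulation* of a program $X$ by a program $Y$ assigns to each vertex $q$ of $X$ a vertex $\hat q$ of $Y$ and a matrix $L_q\in\mathrm{GL}_m(\mathbb Q)$. To each edge $e\colon q\to q'$ it assigns a non-empty path $\sigma(e)$ from $\hat q$ to $\hat q'$ with
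$$G_{\sigma(e)}L_q=L_{q'}G_e.$$
This path must leave a marked vertex if and only if $e$ does.

An error family on $Y$ *induces* the errors $\operatorname{err}(\sigma(e))^{L_q}$ on $X$. The simulation is

- *correcting* if every induced family is trivial;
- *faithful for $C$* if there are $C',\mu'>0$ such that, for every $\mu$, whenever $e$ is $(C,\mu)$-legal from $x$, the path $\sigma(e)$ is $(C',\min(\mu,\mu'))$-legal from $L_qx$.

Simulations compose, and so do the linear maps that give the induced errors. Trivial families induce trivial families, since (2) telescopes along paths.

## 3 Auxiliary Results

The first two lemmas are programming tools. The last two produce cancellations.

**Lemma 3.1 (Comparison).** *For $i\ne u$ and dyadic $\theta>0$, some subprogram branches on the sign of $x_i-\theta x_u$ and has product $I$ on both branches. It is legal, with uniform constants, on any compact set of positive rays where $x_i\ne\theta x_u$.*

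*Proof.* Take $2^l>\theta$ and form $a=x_i+(2^l-\theta)x_u$ and $b=2^lx_u$. Apply
$$(a,b)\mapsto(a+b,\,2b)\mapsto(2a+2b,\,a+3b),$$
and move the results to registers 1 and 2. All these operations lie in $\mathcal S$. The final ratio lies in $(\frac23,2)$ and exceeds 1 exactly when $a>b$. Test it, and undo the operations on each branch. ∎

**Lemma 3.2 (Uniform spread).** *There are $L\in\mathcal S$, a constant $C_1$, and a word of gates $\omega(g)$ with product $LgL^{-1}$ for each gate $g$, with the following property. If $x$ and $gx$ are positive, all vectors along $\omega(g)$ from $Lx$ are positive and have spread at most $C_1$.*

*Proof.* We claim that any two positive matrices of $\mathrm{GL}_m(R)$ are connected, through positive matrices, by left multiplications by gates.

Suppose first that they have the same first row $\varphi$. Their remaining rows are two bases of $R^m/R\varphi$, so they are related by gates on the indices $2,\dots,m$. Perform these row operations. Before each subtraction, add enough copies of $\varphi$ to the row being changed to keep it positive. At the end, each row differs from its target by a dyadic multiple of $\varphi$. Remove the difference in equal steps $\pm2^{-l}\varphi$. The rows stay positive by convexity.

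Now let the first rows be $\varphi$ and $\varphi'$. Choose a basis $f_1,\dots,f_m$ of $R^m$ with $\varphi,\varphi'\in Rf_1+Rf_2$. For large $l$, the row $\chi=f_3+l\varphi$ is positive. Both $(\varphi,\chi)$ and $(\varphi',\chi)$ extend to bases, which can be made positive by adding multiples of $\chi$ to the other rows. The first case and two transpositions then take us through the first rows $\varphi,\chi,\varphi'$. This proves the claim.

Take any positive $L\in\mathcal S$. For $g\in\Sigma_+$, let $\omega(g)$ connect $L$ to $Lg$. For subtractions, put $\omega(a_{ij}^{-1})=\overline{\omega(a_{ij})}$. Every vector in the statement is then $Px$ or $Pgx$, where $P$ is one of finitely many positive matrices. Its spread is at most the ratio of the largest entry of $P$ to the smallest. ∎

**Lemma 3.3 (Averaging).** *For every $\eta>0$ there are $P_0=I,P_1,\dots,P_{r-1}\in\mathcal S$, whose first $m-2$ rows are within $\eta$ of those of $I$, such that*
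$$\sum_{j<r}X^{P_j}=0\qquad\text{for every traceless }X.$$

*Proof.* Let $\mathcal A$ be the algebra of all linear operators on real traceless matrices. Let $\mathcal C\subset\mathcal A$ be the convex cone generated by the operators $\operatorname{Ad}P\colon X\mapsto X^P$, where $P\in\mathcal S$ satisfies the row condition. We show that $\mathcal C=\mathcal A$.

For $t=2^{-l}$, let $Q_t^+$ and $Q_t^-$ fix the first $m-2$ registers and act on the last two by
$$\begin{pmatrix}1&1\\1&1+t\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1+t\\1&1\end{pmatrix}.$$
Both lie in $\mathcal S$, and they have the same limit $Q$ as $t\to0$. Their determinants are $\pm t$, and
$$t(Q_t^\pm)^{-1}\longrightarrow\pm J,$$
where $J$ is $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on the last two registers and zero elsewhere. Hence $t\operatorname{Ad}Q_t^\pm\to\pm\Phi$, where $\Phi(X)=JXQ$. Note that $\Phi(\mathsf e_{m1})\ne0$.

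Let $\mathcal V$ consist of the elements of $\mathcal S$ in a small neighbourhood of $I$. For $A,B\in\mathcal V$, the matrices $AQ_t^\pm B$ satisfy the row condition. The closure of $\mathcal C$ therefore contains both operators $\pm\operatorname{Ad}B\circ\Phi\circ\operatorname{Ad}A$.

The operators $\operatorname{Ad}A$, for $A\in\mathcal V$, span $\mathcal A$. Indeed, a linear form vanishing on them vanishes on $\operatorname{Ad}\prod_l(I+t_l\mathsf e_{i_lj_l})$ for all small positive dyadic $t_l$. This expression is polynomial in the $t_l$, so the form vanishes on $\operatorname{Ad}\mathrm{SL}_m(\mathbb R)$. That set spans $\mathcal A$ by Burnside's theorem, as the adjoint representation is absolutely irreducible.

The closure of $\mathcal C$ thus contains the two-sided ideal generated by $\Phi$, which is $\mathcal A$. A dense convex subset of a finite-dimensional space is the whole space. So $-\mathrm{id}$ is a non-negative combination of finitely many generators of $\mathcal C$. These are rational, so the coefficients can be chosen rational. Clear denominators and list the matrices with multiplicity. ∎

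We next correct a single letter, assuming that its error can be reproduced at will. Fix finitely many joins. A *coloured letter* is a triple $(\alpha,i,j)$ with $i,j\in\{0,1\}$, viewed as an edge from colour $i$ to colour $j$. It has its own traceless error $E_{\alpha,i,j}$. Coloured words are paths formed from these edges.

A coloured word is *admissible* if two conditions hold:

- Every prefix has an entrywise non-negative product.
- Before each guard $+$, the first two rows of that product satisfy $\frac32P_{2\bullet}\le P_{1\bullet}\le2P_{2\bullet}$, and symmetrically before each guard $-$.

Such a word is $\frac12$-legal from every positive vector. A *loop* is an admissible word from colour 1 to colour 1 with product $I$.

**Lemma 3.4 (Correcting words).** *There are a linear map $A$ and, for each letter $\alpha$, a word $\tau(\alpha)$ consisting of $(\alpha,0,1)$ followed by a loop, such that for all errors*
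$$\operatorname{err}(\tau(\alpha))=A_0-A_1^{G_\alpha},\qquad A_i=A\bigl((E_{g,i,i})_{g\in\Sigma_+}\bigr).$$
*If $\alpha$ is a join, the last letter of $\tau(\alpha)$ is also $\alpha$.*

*Proof.* Treat the errors as generic traceless matrices, and let $\Lambda$ be the space of rational linear forms in their entries. Let $N$ be the set of errors of loops. It is an additive monoid of traceless matrices over $\Lambda$. Letters written without colours go from 1 to 1.

*Step 1: $N$ is a group.* Let $\pi$ be a loop with error $X$, and let $\kappa$ be a word over $\Sigma_+$ with product $P$. Then $\kappa\pi\bar\kappa$ is a loop with error $X^P+\operatorname{err}(\kappa\bar\kappa)$.

Sum this over fixed words for the matrices $P_1,\dots,P_{r-1}$ of Lemma 3.3. We obtain a fixed $Z\in N$ such that $Z-X\in N$ for all $X\in N$. Taking $X=2Z$ gives $-Z\in N$, and hence $-X\in N$ for all $X\in N$. It follows also that $N$ is invariant under $\operatorname{Ad}P$ for $P\in\mathcal S$.

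*Step 2: membership in $N$ is entrywise.* Put $N_0=\{\lambda\in\Lambda:\lambda\mathsf e_{12}\in N\}$. Invariance under doublings and permutations shows that $N_0$ is an $R$-module, and that any off-diagonal unit can replace $\mathsf e_{12}$ in its definition. The operator $D=\operatorname{Ad}a_{ij}-\mathrm{id}$ preserves $N$ and satisfies
$$D^2X=-2X_{ji}\mathsf e_{ij},\qquad D\mathsf e_{ji}=\mathsf e_{jj}-\mathsf e_{ii}-\mathsf e_{ij},$$
as well as $DX=(X_{ii}-X_{jj})\mathsf e_{ij}$ for diagonal $X$.

So the off-diagonal entries of any $X\in N$ lie in $N_0$, and so do the differences of its diagonal entries. Since $X$ is traceless and $m$ is invertible in $R$, all its entries lie in $N_0$. Conversely, the second identity shows that every traceless matrix over $N_0$ lies in $N$.

From now on we calculate modulo $N_0$. We use the ring $R\oplus\Lambda/N_0$, in which the product of two elements of $\Lambda/N_0$ is zero.

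*Step 3: the errors within one colour are a change of coordinates.* Let $u=(I,0,1)$ and $v=(I,1,0)$. Suppose that two words $\kappa,\kappa'$ over $\Sigma_+$, both within one colour, have the same product. Then their errors agree modulo $N$. In colour 1, compare the loops $\kappa\bar\kappa'$ and $\kappa'\bar\kappa'$. In colour 0, enclose these words between $v$ and $u$.

Hence, within either colour, the matrices $\tilde g=g(I+E_g)$ satisfy every relation between products of elements of $\Sigma_+$. We conjugate them all back to the exact gates, using the usual relations between elementary matrices.

First conjugate by $I$ plus an off-diagonal matrix over $\Lambda/N_0$, so that $(\tilde d_j)_{jk}=0$ for all $j\ne k$. This is possible because $(d_j)_{jj}-(d_j)_{kk}=1$. The $(j,k)$ entry of $\tilde d_i\tilde d_j=\tilde d_j\tilde d_i$ now shows that every $\tilde d_i$ is diagonal. For distinct $i,j,k$ we argue as follows.

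- The matrix $\tilde a_{ij}$ commutes with each $\tilde d_k$. So its only possible off-diagonal entries are $(i,j)$ and $(j,i)$.
- The $(j,k)$ entry of $\tilde a_{ij}\tilde a_{ik}=\tilde a_{ik}\tilde a_{ij}$ gives $(\tilde a_{ij})_{ji}=0$.
- The relation $\tilde d_i\tilde a_{ij}=\tilde a_{ij}^{\,2}\tilde d_i$ forces the diagonal entries of $\tilde a_{ij}$ to be 1, and gives $(\tilde d_i)_{ii}=2(\tilde d_i)_{jj}$.

The error of $d_i$ is therefore scalar, and being traceless it vanishes. Also $\tilde a_{ij}=I+(1+\theta_{ij})\mathsf e_{ij}$ for some $\theta_{ij}\in\Lambda/N_0$.

The relation $a_{ij}a_{jk}=a_{ik}a_{jk}a_{ij}$ gives $\theta_{ik}=\theta_{ij}+\theta_{jk}$. A further diagonal conjugation makes every $\theta_{1j}$ zero, and then all $\theta_{ij}$ are zero. A transposition permutes the $a_{ij}$ by conjugation, so its error commutes with all of them and vanishes. The errors of $I$ and $d_i^{-1}$ vanish by their defining relations.

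Both conjugations are given by fixed linear formulas in the errors of the chosen colour. Their sum, with its trace removed and the appropriate sign, is a linear map $A$ for which the modified errors
$$E'_{\alpha,i,j}=E_{\alpha,i,j}-A_i+A_j^{G_\alpha}$$
satisfy $E'_{g,i,i}\equiv0$ for $g\in\Sigma_+$. This modification does not change the error of a loop.

*Step 4: the remaining letters.* The loop $g\bar g$ gives $E'_{g^{-1},1,1}\equiv0$ for $g\in\Sigma_+$. The loops $vu$ and $v\,(g,0,0)\,u\,\bar g$ show that $E'_v\equiv-E'_u$ and that $E'_u$ commutes with every $g\in\Sigma_+$. Hence $E'_u\equiv E'_v\equiv0$.

For any letter $\alpha$, there is a word $\kappa$ over $\Sigma_+$ such that $\kappa\,v\,(\alpha,0,1)$ is admissible and has product in $\mathcal S$:

- For a subtraction, take the corresponding addition.
- For $+$, take $(x_1,x_2)\mapsto(2x_1+3x_2,\,x_1+2x_2)$, which is a product of three additions. For $-$, follow it by a transposition.
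- Otherwise, take the empty word.

Close this word to a loop with inverse gates of colour 1. Every other letter of the loop has modified error zero, so $E'_{\alpha,0,1}\in N$.

By Step 2, some loop has error $-(E'_{\alpha,0,1})^{G_\alpha^{-1}}$. Appending it to $(\alpha,0,1)$ gives $\tau(\alpha)$. If $\alpha$ is a join, then $(\alpha,1,1)$ is itself a loop. Since $N$ is a group, we may require the appended loop to end with it. ∎

## 4 Results for one level of simulation

We cannot simply substitute the words of Lemma 3.4 into a program. Each occurrence of a letter would be a new edge with a new error. This section removes that obstacle.

**Theorem 4.1.** *For every program $X$, vertex $q_0$ and bound $C$, there is a correcting simulation of $X$ by a program $Y$ that is faithful for $C$ and has $L_{q_0}=I$. In the simulation of a $(C,\mu)$-legal edge, every vector received by a guard has spread at most $4$.*

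We keep the current vertex in a counter. Suppose that $x$ has spread at most $C$, and let $H\ge2C$ be an integer. A *counter on $(i,u)$* with value $s\in\mathbb N$ is represented by
$$(I+sH\mathsf e_{iu})\,x.$$
The ratio of registers $i$ and $u$ lies in $[sH+1/C,\,sH+C]$. Comparisons with positive multiples of $H$ therefore read $s$ without ties.

### 4.1 Consulting a table

**Lemma 4.2 (Lookup).** *Let $\Omega$ be a compact set of positive rays. Let $D$ be a decision tree of comparisons among the first $m-2$ registers, with no ties on $\Omega$ and with an answer at each leaf. There is a subprogram with one exit for each answer such that, on $\Omega$:*

1. *its path is determined by the leaf of $D$, has product $I$, and ends at the correct exit;*
2. *it is legal with uniform constants;*
3. *the error of its path depends only on the answer.*

*Proof.* Apply Lemma 3.3 with $\eta$ so small that, for $x\in\Omega$, every $P_jx$ reaches the same leaf as $x$, without ties. Let $T=I+H'\mathsf e_{m1}$ increment a counter on $(m,1)$, where $H'$ is large enough for all the vectors $P_jx$.

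For $0\le j<r^3$, let $c(j)$ be the sum of the base-$r$ digits of $j$ modulo $r$. Prouhet's theorem [17] states that, for $l=0,1,2$, the sum $\sum_{c(j)=c}j^l$ does not depend on $c$. Put $Q_j=T^jP_{c(j)}$.

The subprogram makes $r^3$ passes through a *single copy* of $D$. Pass $j$ applies $Q_j$ and enters $D$. Leaves with the same answer lead to a common vertex. From there, the subprogram reads $j$ from the counter and undoes $Q_j$. It then starts pass $j+1$ or, after the last pass, takes the exit for the answer. The first two assertions follow, the second by compactness.

The edges traversed outside $D$, and the products preceding them, depend only on the answer. Inside $D$, all passes follow the same path, with some error $X$. Since $T^j=I+jH'\mathsf e_{m1}$, we can write $X^{T^j}=X_0+jX_1+j^2X_2$ with traceless $X_l$. The total contribution of $D$ is
$$\sum_jX^{Q_j}=\sum_{l=0}^2\ \sum_{c<r}\Bigl(\sum_{c(j)=c}j^l\Bigr)X_l^{P_c}=0.\qquad∎$$

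### 4.2 Reduction to polynomial errors

**Lemma 4.3 (Dispatcher).** *Let the vertices of a program be distinct natural numbers, and let $C$ be given. The program has a simulation, faithful for $C$ and with $L_0=I$, with the following property. For each error family there are matrix polynomials $F_\alpha$ of degree at most $3$ such that every edge $s\to s'$ with letter $\alpha$ has induced error $F_\alpha(s,s')$.*

*Proof.* Keep $s$ in a counter on $(3,4)$, so that $L_s=I+sH\mathsf e_{34}$. All vertices are represented by the start of the following cycle.

1. Look up the gate or join leaving $s$, or the fact that $s$ is a test. In the latter case, perform the test on registers 1 and 2. The letter $\alpha$ is now known. Continue in a separate copy of steps 2–4 for each $\alpha$.
2. Use a second counter $t$, initially zero, on two registers $i,u\in\{5,\dots,10\}$ not involved in $G_\alpha$. While a lookup on $(s,t)$ reports $t<s'$, increment $t$. Here $s'$ is the end of the $\alpha$-edge leaving $s$.
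3. While $s>0$, decrement $s$. Then apply $G_\alpha$.
4. While $t>0$, decrement $t$ and increment $s$.

Lookups use Lemma 4.2, and the conditions in steps 3 and 4 are single comparisons. The decision tree of step 1 has a separate leaf for each $s$; mark that leaf if $s$ is marked.

The cycle has product $L_{s'}G_\alpha L_s^{-1}$. The test of step 1 sees the original ratio $x_1/x_2$. All other guards have uniform margins, since the counters are bounded. So the simulation is faithful for $C$.

Fix $\alpha$. By Lemma 4.2, step 1 has an error independent of the counter values. The same holds for each iteration of a while statement, for each exit from one, and for the application of $G_\alpha$. By (1), each such error enters the induced error after conjugation by
$$(I+aH\mathsf e_{34}+bH\mathsf e_{iu})\,G,$$
where $a,b$ are the current counter values and $G$ is $I$ or $G_\alpha$. The inverse of the first factor is $I-aH\mathsf e_{34}-bH\mathsf e_{iu}$. Each contribution is thus a polynomial of degree at most 2 in $(a,b)$.

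During each while statement, $a$ and $b$ are affine in $s$, $s'$ and the iteration number. There are $s$ or $s'$ iterations. Summing gives degree at most 3. ∎

### 4.3 Cancelling the polynomial

*Proof of Theorem 4.1.* Subdivide each edge of $X$ by following it with a join of its own. Number the vertices, giving $q_0$ the number 0, and call the result $X_0$. It has the following property:

(∗) If several edges enter a vertex, they carry distinct joins.

Take the words $\tau(\alpha)$ of Lemma 3.4. Give all interior positions of all these words distinct offsets in $\{1,\dots,B-1\}$, for some integer $B$.

Form $X_{j+1}$ from $X_j$ by replacing each edge $s\to s'$ with letter $\alpha$ by $\tau(\alpha)$. An old vertex $s$ receives the number $Bs$. A new vertex with offset $o$ is unmarked, and receives $Bs+o$ if its colour is 0, or $Bs'+o$ if its colour is 1.

These numbers are distinct. The offset determines $\alpha$ and the position, and an edge is determined by its letter together with either endpoint. Since $\tau(\alpha)$ starts with $\alpha$, and ends with $\alpha$ for joins, $X_{j+1}$ is again a program satisfying (∗). It simulates $X_j$ with identity matrices. This simulation is faithful for every bound, because loops are admissible.

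Apply Lemma 4.3 to $X_4$, with the spread bound inherited from $C$. We follow the induced errors back to $X_0$.

Suppose that the errors on $X_{j+1}$ are a trivial family plus $F_\alpha(s,s')$, where the $F_\alpha$ have degree at most $k$. Let $F^{[k]}_\alpha$ be their homogeneous parts of degree $k$. The polynomial part induces polynomials of degree at most $k$ on $X_j$. The offsets do not affect their terms of degree $k$. Those terms therefore equal $\operatorname{err}(\tau(\alpha))$ evaluated at
$$E_{\beta,i,i'}=B^kF^{[k]}_\beta(s_i,s_{i'}),\qquad s_0=s,\quad s_1=s'.$$
By Lemma 3.4, they equal
$$s^kZ-(s')^kZ^{G_\alpha},\qquad Z=B^kA\bigl((F_g^{[k]}(1,1))_{g\in\Sigma_+}\bigr).$$
This is a trivial family. So the errors on $X_j$ are a trivial family plus polynomials of degree less than $k$. After the four steps $k=3,2,1,0$, the errors on $X_0$ are trivial, and hence so are those on $X$.

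It remains to bound the spread at guards. Let $2^l$ bound the spread in the simulation constructed so far. Before every test, insert
$$x_i\leftarrow 2^{-l}x_i+x_1\qquad(i\ge3),$$
and undo it on each branch. This preserves $x_1/x_2\in[\frac12,2]$ and puts every other register in $[x_1,2x_1]$. It is one more faithful simulation. The composite is still correcting, since the preceding argument applies to arbitrary errors. ∎

## 5 The fractal gadget: From first order to all orders

Theorem 4.1 enlarges the program, so it cannot be applied infinitely often. We use a fixed interpreter to return to the original size.

### 5.1 The ideal gadget

Fix a universal multitape Turing machine with polynomial overhead. Angle brackets denote encodings over the alphabet $\{1,3\}$, and $L$ is the matrix of Lemma 3.2.

**Lemma 5.1 (Interpreter).** *For a suitable $m$, there are a program $U$ with vertices $\mathsf{start}$ and $\mathsf{run}$, constants $C_U,\mu_U,c$, and matrices $T_z\in\mathcal S$ that are products of $O(|z|+1)$ gates, such that the following holds for every program $Y$ with initial vertex $y_0$.*

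1. *$U$ simulates $Y$, representing each vertex $y$ by $\mathsf{run}$ and the matrix $T_{\langle Y,y\rangle}L$. Suppose that an edge leaving $y$ is $\mu$-legal at $x$, and that $x$ has spread at most $4$ if the edge is a guard. Then its path is $(C_U,\min(\mu,\mu_U))$-legal from $T_{\langle Y,y\rangle}Lx$.*

2. *For a Turing machine $\mathcal M$, put $z_k=\langle Y,y_0,\mathcal M,1^k\rangle$. There is a path $\beta_k$ from $\mathsf{start}$ to $\mathsf{run}$, of length $O(2^k+|z_k|^c)$, with*
$$G_{\beta_k}T_{z_k}=T_{\langle Y,y_0\rangle}L\,T_{z_{k+1}}.$$
*It is $(C_U,\mu_U)$-legal from $T_{z_k}h$ for every positive $h$ of spread at most $2$. It leaves a marked vertex exactly when the universal machine halts on $\mathcal M$ within $2^k$ steps.*

*Proof.* Fix a word over $\Sigma_+$ for $L$. Enlarge $C_1$ so that it also bounds the spreads along this word from any vector of spread at most 4. The interpreter maintains a *data vector* of spread at most $C_1$ and superimposes stacks on it.

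*Stacks.* We use the digit-gap encoding of [4, 14]. To *open* a stack on $(i,u)$, divide $x_i$ by a fixed power of two that is at least $8C_1$. To push $b\in\{1,3\}$, apply
$$x_i\leftarrow(x_i+bx_u)/4.$$
Popping and closing use the inverse words. The ratio $x_i/x_u$ is at most $\frac18$ for an empty stack. Otherwise it lies in $(\frac14,\frac12)$ or $(\frac34,1)$, according to the top digit. Comparisons with $\frac3{16}$ and $\frac58$ thus read the stack. The ratio is also bounded below by a constant. Spreads and margins are therefore bounded independently of the contents.

We never use an open stack register as a unit $u$. Operations on different stacks then commute, and the matrix superimposed on the data depends only on the stack contents. Let $T_z$ open the stack on $(3,4)$ and push $z$. Further stacks on $(5,4),(6,4),\dots$ let $U$ run any fixed multitape machine with constant overhead. The algorithm below needs a number of stacks independent of $m$, and we choose $m$ large enough to hold them.

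*Access to the data.* To apply a gate or test to the data, $U$ packs its memory into the stack on $(3,4)$ and closes the others. If the gate involves register 3 or 4, it moves this word to a stack on two other, uninvolved registers and closes the first stack. It performs the instruction and then restores its memory.

*The algorithm.* At $\mathsf{start}$ and $\mathsf{run}$, only the stack on $(3,4)$ is open.

From $\mathsf{run}$, with memory $\langle Y,y\rangle$, the interpreter visits a marked vertex if $y$ is marked. It executes a gate $g$ of $Y$ by applying $\omega(g)$ to the data. It executes a test by undoing $L$, testing, and applying $L$. It then updates $y$ and returns to $\mathsf{run}$. Lemma 3.2 and the assumption on guards keep the data spread at most $C_1$. The simulated test sees exactly the ratio $x_1/x_2$. This proves part 1.

From $\mathsf{start}$, with memory $z_k$, it runs the universal machine on $\mathcal M$ for $2^k$ steps, using a unary timer. It visits a marked vertex if that machine halts, and erases the work tapes. Next it applies $L$ to the data, followed by $\omega(g)$ for each gate $g$ in the word for $T_{z_{k+1}}$. This costs a number of steps polynomial in $|z_k|$ and multiplies the data by $LT_{z_{k+1}}$. Finally it replaces its memory by $\langle Y,y_0\rangle$ and enters $\mathsf{run}$. No branch depends on the data vector, which proves part 2. ∎

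Neither $U$ nor $C_U$ depends on $Y$. We may therefore apply Theorem 4.1 to $X=U$, with $q_0=\mathsf{start}$ and $C=C_U$. Fix the resulting program $Y$, and let $y_0$ be the vertex representing $\mathsf{start}$. Now $U$ simulates $Y$, and $Y$ simulates $U$.

Let $\mu$ be the minimum of $\mu_U$ and the margin $\mu'$ from Theorem 4.1. Call a path *good* from $x$ if it is $(C_U,\mu)$-legal from $x$. Composing the two simulations gives the gadget.

**Proposition 5.2 (Fractal gadget).** *The program $U$ has a correcting simulation $(\sigma,(L_q))$ of itself, in which every vertex is represented by $\mathsf{run}$. If $e\colon q\to q'$ is good from $x$, then $\sigma(e)$ is good from $L_qx$. Moreover,*
$$G_{\beta_k}T_{z_k}=L_{\mathsf{start}}T_{z_{k+1}}.\tag{3}$$

Given $\mathcal M$, let $K\ge1$ be least with $2^K\ge|\mathcal M|^c$, taking $c\ge1$. For $k\ge K$, both $\beta_k$ and $z_k$ have length $O(2^k)$, with an absolute constant. The network will follow the infinite path
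$$\gamma=\sigma^K(\beta_K)\;\sigma^{K+1}(\beta_{K+1})\;\sigma^{K+2}(\beta_{K+2})\cdots.\tag{4}$$
This path starts at $\mathsf{run}$, and it meets a marked vertex exactly when $\mathcal M$ halts. Its block of index $k$ has length $2^{O(k)}$. If $\mathcal M$ halts in $T$ steps, the first marked vertex therefore occurs within $\operatorname{poly}(|\mathcal M|+T)$ edges.

### 5.2 The perturbed gadget

**Proposition 5.3 (Stability for all time).** *For every $\eta>0$ there are $\delta>0$, a polynomial $p_1$ and a polynomial-time algorithm with the following property. From $\mathcal M$ and a rational error family $E^\circ$ on $U$ with $\|E^\circ\|<\delta$, the algorithm computes a non-zero $v^\circ\in\mathbb Q^m$. Put $\rho=2^{-p_1(|\mathcal M|)}$, and suppose that*
$$\|E\|<\delta,\qquad\|E-E^\circ\|\le\rho,\qquad\|v-v^\circ\|\le\rho.$$
*Then, for every prefix $\pi e$ of $\gamma$, the vector $\widetilde G_\pi v$ is within ray distance $\eta$ of a vector from which $e$ is good.*

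*Proof.* All constants below are independent of $\mathcal M$.

*Squaring the error.* The simulation is correcting, so we can choose matrices $A_q(E)$, linear in $E$ with rational coefficients, such that
$$\operatorname{err}(\sigma(e))^{L_q}=A_q-A_{q'}^{G_e}.$$
Put $\widetilde L_q=L_q(I-A_q)$. For small $E$, define an error family $\mathcal R(E)$ by
$$\widetilde L_{q'}^{-1}\,\widetilde G_{\sigma(e)}\,\widetilde L_q=c_e\,G_e\bigl(I+\mathcal R(E)_e\bigr),\qquad c_e>0.\tag{5}$$
The first-order terms on the left cancel. So $\mathcal R$ is a fixed rational map whose value and derivative vanish at 0. On a small ball it is 1-Lipschitz and satisfies $\|\mathcal R(E)\|\le C\|E\|^2$, for some $C\ge1$.

A superscript $(j)$ will denote matrices formed with the error family $\mathcal R^j(E)$. This family has norm at most
$$\delta_j=(C\delta)^{2^j}.$$

*The initial vector at each level.* For $j\ge K$, put $s_j=\mathsf{start}$. For $j<K$, put $s_j=\mathsf{run}$ and redefine $\beta_j$ to be the empty path. Set
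$$v_0=v,\qquad v_{j+1}=\bigl(\widetilde L^{(j)}_{s_{j+1}}\bigr)^{-1}\widetilde G^{(j)}_{\beta_j}v_j,\qquad h_k=T_{z_k}^{-1}v_k\quad(k\ge K).$$
Let $\mathbf 1$ be the all-ones vector. The algorithm outputs
$$v^\circ=\widetilde L^{(0)}_{s_1}\cdots\widetilde L^{(K-1)}_{s_K}\,T_{z_K}\mathbf 1,$$
with the matrices evaluated at $E^\circ$. This takes $O(\log(|\mathcal M|+1))$ iterations of a fixed rational map. Each iteration multiplies the bit length by at most a constant, so the time is polynomial.

A product of $O(2^k)$ bounded matrices changes by at most $2^{O(2^k)}$ times the largest change in a factor. Hence there is a constant $\Gamma$ with the following three properties.

- We have $\|h_K-\mathbf 1\|\le\Gamma^{2^K}\rho$. This uses the Lipschitz bound on $\mathcal R$.
- For $k\ge K$, equation (3) gives $\|h_{k+1}-h_k\|\le\Gamma^{2^k}\delta_k\|h_k\|$.
- For $k\ge K$ and each prefix $\pi$ of $\beta_k$, we have $d(\widetilde G^{(k)}_\pi v_k,\,G_\pi v_k)\le\Gamma^{2^k}\delta_k$.

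Choose $p_1$ so that $\Gamma^{2^K}\rho\le\frac1{10}$. Choose $\delta$ so that $\sum_k(\Gamma C\delta)^{2^k}\le\frac1{10}$. Then every $h_k$ is within $\frac13$ of $\mathbf 1$, so it is positive with spread at most 2. By Lemma 5.1, $\beta_k$ is good from $v_k$ for all $k\ge K$.

*An arbitrary time.* Consider an occurrence of an edge $e_0$ in the block $\sigma^k(\beta_k)$ of (4). It determines a prefix $\pi_ke_k$ of $\beta_k$ and, for each $j<k$, a prefix $\pi_je_j$ of $\sigma(e_{j+1})$. Let $q_j$ be the source of $e_j$. The part of $\gamma$ before $e_0$ is $\gamma_0$, where
$$\gamma_k=\pi_k,\qquad\gamma_j=\beta_j\,\sigma(\gamma_{j+1})\,\pi_j.$$
Put $\tilde x_j=\widetilde G^{(j)}_{\gamma_j}v_j$. By (5) and the definition of $v_{j+1}$, we have, up to a positive scalar,
$$\tilde x_j=\widetilde G^{(j)}_{\pi_j}\,\widetilde L^{(j)}_{q_{j+1}}\,\tilde x_{j+1}.$$
Compare these with the exact vectors
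$$x_k=G_{\pi_k}v_k,\qquad x_j=G_{\pi_j}L_{q_{j+1}}x_{j+1}.$$
The edge $e_k$ is good from $x_k$. By Proposition 5.2 and downward induction, $e_j$ is good from $x_j$ for every $j$.

For $j<k$, the matrices $G_{\pi_j}L_{q_{j+1}}$ belong to one fixed finite set of invertible matrices. So there is a constant $C_2\ge1$ with
$$d(\tilde x_j,x_j)\le C_2\bigl(d(\tilde x_{j+1},x_{j+1})+\delta_j\bigr).$$
It follows that
$$d(\tilde x_0,x_0)\le C_2^{\,k}(\Gamma C\delta)^{2^k}+\sum_{j\ge0}C_2^{\,j+1}(C\delta)^{2^j}.$$
For small enough $\delta$, this is at most $\eta$ for all $k$ at once. ∎

### 5.3 Lifting the gadget from programs to networks

We need a network whose errors on a step depend only on the edge of $U$ being executed. This follows if all unused neurons are strictly inhibited. They then output exactly zero, even after the weights are perturbed.

**The network.** Besides the alarm, take a block $B_q$ of $m$ neurons for each vertex $q$ of $U$. For each test $q$, add a block $B'_q$ and two neurons $n_q^+,n_q^-$. By construction, such a test has two distinct successors $q^+,q^-$. All weights equal $-1$, with these exceptions:

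1. For a gate edge $q\to q'$ with matrix $g$, the weights from $B_q$ to $B_{q'}$ form $g$.
2. For a test $q$, the weights from $B_q$ to $B'_q$ form $I$. Those from $B_q$ to $n_q^\pm$ compute $\pm(x_1-x_2)$.
3. The weights from $B'_q$ to each of $B_{q^+}$ and $B_{q^-}$ form $I$. Those from $n_q^\pm$ to $B_{q^\pm}$ are 0. Those from $n_q^\pm$ to $B_{q^\mp}$ are $-H$, for an integer $H>C_U/\mu$.
4. For a marked vertex $q$, the weights from $B_q$ to the alarm are 1.

Multiply all weights by 8, and call the resulting matrix $W^*$.

*Proof of Theorem 1.1.* Suppose that $B_q$ holds $x$, that all other neurons are zero, and that $e\colon q\to q'$ is good from $x$. Consider $W^*$ without biases, and first let $q$ be unmarked.

If $e$ is a gate, then after one step only $B_{q'}$ is active, and it holds $8G_ex$. If $e$ is the guard $\pm$, then after one step only $B'_q$ and $n_q^\pm$ are active. After a second step only $B_{q'}$ is active, and it holds $64x$. The other successor is inhibited because $H|x_1-x_2|>\|x\|$. If instead $q$ is marked, the alarm receives at least $8\|x\|$ in one step.

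All the pre-activations just described are non-zero, and the rays from which $e$ is good form a compact set. So there is $\eta>0$ such that their signs persist whenever

- the weight matrix is within $\eta$ of $W^*$;
- $x$ is within ray distance $\eta$ of a vector from which $e$ is good;
- additive terms have norm at most $\eta\|x\|$.

Take $\delta$ and $p_1$ from Proposition 5.3 for this $\eta$.

With these signs, the network executes $e$ as
$$x\longmapsto N_e(W)\,x+\xi,$$
where $\xi$ is bounded by a constant. The matrix $N_e(W)$ is a submatrix of $W$, or a product of two submatrices, and it depends only on $e$ and $W$. Let $\mathcal W$ be a sufficiently small rational ball around $W^*$. On it, we have $\|N_e(W)^{-1}\|\le\frac12$. Moreover, $N_e(W)$ is a positive multiple of $G_e(I+E_e(W))$, where the error family $E(W)$ is a rational Lipschitz function of $W$ with $\|E(W)\|<\delta$.

Compute $v^\circ$ from $\mathcal M$ and $E(W^\circ)$. Choose $p$ so that the assumption on $W$ gives $\|E(W)-E(W^\circ)\|\le\rho$. Let $x^\circ$ hold $Sv^\circ$ in $B_{\mathsf{run}}$ and zero elsewhere, for a large integer $S$. The stray coordinates of $x_0$ contribute only a bounded additive term to the first step.

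We show by induction that the network follows $\gamma=e_0e_1\cdots$ up to its first marked vertex. Suppose that it has executed $t$ edges, and put $\Pi_t=N_{e_{t-1}}\cdots N_{e_0}$. The active block holds
$$u_t=\Pi_t\Bigl(u_0+\sum_{s<t}\Pi_{s+1}^{-1}\xi_s\Bigr).$$
Since $\|\Pi_s^{-1}\|\le2^{-s}$, the vector in parentheses is within an absolute constant $D$ of $Sv^\circ$.

If $S\ge D/\rho$, Proposition 5.3 applies to that vector divided by $S$. Hence $u_t$ is within ray distance $\eta$ of a vector from which $e_t$ is good. Also $\|u_t\|\ge S\|v^\circ\|-D$. Some $S$ of polynomial bit length makes this large enough for all additive terms to be at most $\eta\|u_t\|$. The network therefore executes $e_t$, which completes the induction.

If $\mathcal M$ does not halt, no marked vertex occurs and the alarm is always inhibited. If $\mathcal M$ halts in $T$ steps, a marked vertex occurs within polynomially many steps. The alarm is then at least 2 on the next step, provided $\eta$ is small and $S$ is large. Enlarging $p$ finishes the proof. ∎

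### 5.4 Variants and consequences

**Definition 5.4 (Reachability for a fixed network).**

- *Input:* a rational state $x_0$.
- *Question:* does the alarm reach a value of at least 2 along the orbit of $x_0$?

**Corollary 5.5.** *For every rational $W\in\mathcal W$ and rational $b$ with $\|b\|\le1$, reachability for the network $(W,b)$ is RE-complete. With a time bound given in binary, it is EXPTIME-complete.*

*Proof.* Take $W^\circ=W$ in Theorem 1.1. For the second statement, use a machine that halts exactly when a given exponential-time computation accepts. Membership follows from exact simulation, in which bit lengths grow linearly with time. ∎

**Corollary 5.6 (Robust verification).** *Given a rational ball of parameters $(W,b)$ and a rational ball of initial states, both of positive radius, no algorithm distinguishes these two cases:*

- *for every network and initial state in the balls, the alarm is zero at all times $t\ge1$;*
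- *for every network and initial state in the balls, the alarm eventually reaches $2$.*

*Proof.* Theorem 1.1 with $W^\circ=W^*$ reduces the halting problem to this one. ∎

**Corollary 5.7 (No certificates).** *There are a rational state $x^\circ$ and a non-empty open set of networks such that the alarm never fires from $x^\circ$ in any of them. Yet none has a forward-invariant semialgebraic set that contains $x^\circ$ and avoids the states with alarm at least $2$.*

*Proof.* Associate with $\mathcal M$ the state $x^\circ$ and the open parameter ball of the preceding proof. By Tarski's theorem, it is semidecidable whether some network in this ball has such an invariant: enumerate the possible shapes of its defining formula, and quantify over the coefficients and parameters. An invariant implies that $\mathcal M$ does not halt. Non-halting is not semidecidable, so for some non-halting $\mathcal M$ there is no invariant anywhere in the ball. ∎

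**Remark 5.8 (Compact state spaces).** Without biases, positive rescaling of $W$ or of the state leaves all activation patterns unchanged. Scaling $\mathcal W$ down therefore gives an open set of bias-free networks that map $[0,1]^n$ into itself, and in which the alarm becomes positive exactly when $\mathcal M$ halts. One may instead normalise the state after each step, which puts the computation on the unit sphere. Growth of the state plays no part in correcting the weights.

## 6 Summary and open problems

Turing completeness of iterated ReLU networks holds on an open set of weights at constant width (Theorem 1.1). Knowing that the answer is insensitive to the weights does not make verification decidable (Corollary 5.6), and does not guarantee a semialgebraic certificate (Corollary 5.7). The mechanism is a finite program that simulates itself with no first-order error (Proposition 5.2). Level $k$ of this simulation provides about $2^k$ reliable digits at a cost of $2^{O(k)}$ steps.

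Three questions remain open.

1. Can the state remain bounded when the biases are perturbed as well?
2. What is the least width of a Turing-complete open set, if the iterated block may be deep?
3. Does the theorem hold for smooth activations such as $\tanh$? Our proof uses the exact vanishing of inhibited neurons.
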